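\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage{natbib}
\usepackage{enumerate}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{exam}[lemma]{\normalfont\scshape Example}
\newtheorem{rem}[lemma]{\normalfont\scshape Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\norm}[1]{\left\Vert#1\right\Vert}
\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\bfeta}{\bm{\eta}}
\newcommand{\bfZ}{\bm{Z}}
\newcommand{\bfW}{\bm{W}}
\newcommand{\eobs}{e_p^{\mathrm{obs}}}
\newcommand{\eind}{e_p^{\mathrm{ind}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\IMSE}{IMSE}
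\DeclareMathOperator{\Err}{Err}
\allowdisplaybreaks[4]

\begin{document}

\title[Saturation of generalized max-linear models]{On the saturation of generalized max-linear models for smooth and Brown--Resnick random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A generalized max-linear model approximates a max-stable random field on $[0,1]^k$ by a weighted maximum of $d$ random factors. We show that this scheme saturates. If the field has a twice continuously differentiable generator whose logarithmic gradient has a non-singular distribution, then the integrated mean squared error is at least of order $d^{-\max(4/k,1)}$, whatever the factors and the weights are. For Brown--Resnick fields of Mat\'ern-type smoothness $\nu\notin\{1,2\}$, the optimal order of this error is $(\log d)^{-2\nu/k}$ if the factors are independent, and $d^{-\min(2\nu,2)/k}$ if they are point values or weighted maxima of the field. With arbitrary factors it is $d^{-\min(2\nu,4)/k}$, provided that $\nu<2$ or $k\le4$.
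\end{abstract}

\maketitle

\section{Introduction and Preliminaries}

\citet{falzo17} reconstruct a max-stable random field on $[0,1]^k$ by a weighted maximum of its values at $d$ sites. This is an instance of the \emph{generalized max-linear model} of \citet{falhz15}. For kernel weights they prove that the integrated mean squared error (IMSE) tends to zero when the sites become dense and the bandwidth shrinks fast enough. No rate is given.

We ask how small the error can be made. Both the weights and the $d$ random variables in the maximum, which we call the \emph{factors}, are left free. Our main result is an obstruction that no amount of smoothness removes. Suppose that the generator of the field is twice continuously differentiable and that the distribution of its logarithmic gradient is not singular. Then every model with $d$ factors satisfies
\[
\IMSE\ge c\,d^{-\max(4/k,1)}.
\]
For $k\le4$, which covers spatial and spatio-temporal fields, this order is attained if the generator is positive and satisfies a moment condition (Theorem \ref{thm:smooth}).

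For Brown--Resnick fields of smoothness $\nu$, as defined in Example \ref{ex:BR}, we obtain the following optimal orders (Theorem \ref{thm:BR}).
\begin{center}
\medskip
\begin{tabular}{lll}
factors & optimal IMSE & proved for\\ \hline
independent & $(\log d)^{-2\nu/k}$ & $\nu<\infty$\\
point values or weighted maxima & $d^{-\min(2\nu,2)/k}$ & $\nu\ne1$\\
arbitrary & $d^{-\min(2\nu,4)/k}$ & $\nu<2$; or $\nu>2$, $k\le4$
\end{tabular}
\medskip
\end{center}
The second order is attained by the kernel model of \citet{falzo17} with the exponential kernel on a regular grid. If $\nu<1$, then no generalized max-linear model improves on that model by more than a constant. If $\nu>1$, then a better order is possible, but not by another choice of sites or weights. Our optimal factors in the first and third row are built from the Poisson representation of the field, so these two upper bounds concern approximation rather than prediction from data.

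Max-linear prediction at a given site is studied by \citet{davres93} and \citet{maspsu26}, and \citet{reijan24} compress max-stable vectors into a few weighted maxima. We know of no earlier lower bound in terms of $d$ for the approximation of max-stable fields. The closest results come from max-plus numerics. \citet{flemc00} and \citet{akgala08} approximate functions by maxima of paraboloids, and we adapt their construction. \citet{gamcqu11} prove that the error of approximating a smooth function from below by $d$ paraboloids with a common, sufficiently large curvature is of order $d^{-2/k}$. In our lower bound the basis functions are arbitrary and the error may have either sign. A single function could then be represented exactly, so the bound has to come from the randomness of the field.

Throughout, $T:=[0,1]^k$, and $\bar C^+(T)$ is the set of nonnegative continuous functions on $T$. A \emph{generator} is a process $\bfZ=(Z_t)_{t\in T}$ with paths in $\bar C^+(T)$ such that $E(Z_t)=1$ for all $t$ and $E(\max_tZ_t)<\infty$. Let $\bfZ^{(1)},\bfZ^{(2)},\dots$ be independent copies of $\bfZ$, and let $U_1<U_2<\cdots$ be the points of an independent unit rate Poisson process on $(0,\infty)$. Then
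\begin{equation}\label{eq:rep}
\eta_t=-\min_{n\in\N}\frac{U_n}{Z^{(n)}_t},\qquad t\in T,
\end{equation}
is a \emph{standard max-stable process} (SMSP). It is max-stable, its paths are continuous and negative, and $P(\eta_t\le x)=e^x$ for $x\le0$. Its distribution is determined by the \emph{$D$-norm} $\norm f_D=E(\sup_t\abs{f(t)}Z_t)$. Every SMSP has the distribution of a process of the form \eqref{eq:rep}, see \citet{ginhv90} and \citet[Corollary 9.4.5]{dehaf06}. After enlarging the probability space, we may therefore assume that \eqref{eq:rep} holds pathwise. With a finite index set in place of $T$ we obtain standard max-stable random vectors.

We write $\vartheta_t:=-\log(-\eta_t)$ for the field with Gumbel margins. The random variable
\[
R:=\sup_{n\ge2}\frac{\max_tZ^{(n)}_t}{U_n-U_1}
\]
is Fr\'echet distributed, and $R$, $U_1$, $\bfZ^{(1)}$ are independent. Hence $P(U_1R<z)>0$ for each $z>0$. Moreover,
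\begin{equation}\label{eq:dom}
\vartheta_t=\log Z^{(1)}_t-\log U_1\qquad\text{whenever }Z^{(1)}_t>U_1R.
\end{equation}

The Euclidean norm and the induced operator norm are denoted by $\abs\cdot$, the norm of $L^q(P)$ by $\norm\cdot_q$, and Lebesgue measure by $\lambda$. Positive constants $c,C$ may change from line to line. They may depend on the field and on the exponents involved, but never on $d$ or on the model. The symbol $\asymp$ means that the ratio of the two sides stays between two such constants.

\section{Generalized max-linear models with $d$ factors}

\subsection*{The models and some examples}

Let $\bfeta$ be an SMSP. Let $(X_1,\dots,X_d)$ be a standard max-stable random vector with $D$-norm $\norm\cdot_{D_X}$, defined on the same probability space. Its joint distribution with $\bfeta$ is arbitrary. If $g_1,\dots,g_d\in\bar C^+(T)$ satisfy $\norm{(g_1(t),\dots,g_d(t))}_{D_X}=1$ for all $t$, then
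\[
\hat\eta_t:=\max_{i=1,\dots,d}\frac{X_i}{g_i(t)},\qquad t\in T,
\]
is again an SMSP \citep[Lemma 2.1]{falhz15}. We call it a \emph{generalized max-linear model with $d$ factors}, or simply a model. For $1\le p<\infty$ put
\[
\Err_p(\hat\bfeta):=\left(\int_TE\left(\abs{\eta_t-\hat\eta_t}^p\right)dt\right)^{1/p},
\]
so that $\IMSE=\Err_2^2$. We consider the infimum of $\Err_p$ over three classes of models with at most $d$ factors.
\begin{enumerate}[(a)]
\item $e_p(d)$ is the infimum over all such models.
\item $\eobs(d)$ is the infimum over the models with \emph{observed} factors
\[
X_i=\sup_{s\in T}\frac{\eta_s}{f_i(s)},
\]
where $f_i\ge0$ is bounded and $\norm{f_i}_D=1$. The indicator function of a point $s_i$ gives $X_i=\eta_{s_i}$. Other choices give areal maxima and the functional analogue of the encodings in \citet{reijan24}.
\item $\eind(d)$ is the infimum over the models with independent $X_1,\dots,X_d$. These are the max-linear models of \citet{wansto11}.
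\end{enumerate}
Every model has $\Err_p\le2\Gamma(p+1)^{1/p}$. It is therefore enough to prove upper bounds for large $d$.

\begin{exam}\label{ex:kernel}\upshape
Let $1/\eps\in\N$ and let $s_1,\dots,s_d$ be the points of $\eps\Z^k\cap T$, so that $d\asymp\eps^{-k}$. The kernel model of \citet[Section 3]{falzo17} with the exponential kernel and bandwidth $h>0$ has the factors $X_i=\eta_{s_i}$. For each $t$, its weights $g_i(t)$ are proportional to $\exp(-\abs{t-s_i}/h)$.
\end{exam}

\begin{exam}\label{ex:BR}\upshape
Let $\bfW$ be a continuous centered Gaussian field with stationary increments, $W_0=0$ and $\sigma^2(t)=\Var(W_t)$. The generator $Z_t=\exp(W_t-\sigma^2(t)/2)$ defines a \emph{Brown--Resnick field} \citep{kaschdeh09}. We say that it has \emph{smoothness} $\nu\in(0,\infty)$ if
\[
\sigma^2(t)=\int_{\R^k}\big|e^{\mathrm i\ip tx}-1\big|^2\varphi(x)\,dx
\]
with an even function $\varphi$ that satisfies
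\begin{equation}\label{eq:spec}
\varphi(x)\ge c(1+\abs x)^{-2\nu-k}\ \text{ for all }x,\qquad
\varphi(x)\le C\abs x^{-2\nu-k}\ \text{ for }\abs x\ge1.
\end{equation}
This covers $\sigma^2(t)=\abs t^{2\nu}$ with $0<\nu<1$, and the Mat\'ern variograms of any index $\nu>0$. The \emph{Smith field} has $W_t=\ip\xi t$ with a nondegenerate centered normal vector $\xi$. We assign to it the smoothness $\nu=\infty$.
\end{exam}

All lower bounds will be proved on the Gumbel scale. Put $a_i:=\log g_i\in[-\infty,\infty)$ and $b_i:=-\log(-X_i)\in\R$. Then
\begin{equation}\label{eq:trop}
\hat\vartheta_t:=-\log(-\hat\eta_t)=\max_{i=1,\dots,d}\big(a_i(t)+b_i\big)
\end{equation}
is finite. The functions $a_i$ are deterministic and the numbers $b_i$ are random. Denote by $I_t$ the smallest index that attains the maximum in \eqref{eq:trop}, and put $\Delta_t:=\hat\vartheta_t-\vartheta_t$. We have
\begin{equation}\label{eq:scale}
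\abs{\eta_t-\hat\eta_t}=e^{-\vartheta_t}\abs{1-e^{-\Delta_t}}\ge\tfrac12e^{-\vartheta_t}\min(\abs{\Delta_t},1).
\end{equation}
For $r\in(0,1]$, $n\in\N$ and $\eps=r/n$ we will use the shifted grids
\begin{equation}\label{eq:grid}
\cG_\tau:=\tau+\eps\{0,\dots,n-1\}^k,\qquad\tau\in[0,\eps)^k,
\end{equation}
which have $N:=n^k$ points. Averaging the mean of a function over $\cG_\tau$ with respect to $\tau$ gives its mean over $[0,r]^k$. Unless stated otherwise, $r=1$.

\subsection*{The error in terms of generators}

For nonnegative integrable random variables $Z_1,Z_2$ put
\[
\Theta_p(Z_1,Z_2):=E\left(\frac{\abs{Z_1-Z_2}^p}{\max(Z_1,Z_2)^{p-1}}\right),
\]
where $0/0:=0$. If both variables are positive, then
\begin{equation}\label{eq:log}
\Theta_p(Z_1,Z_2)\le E\big(\max(Z_1,Z_2)\abs{\log(Z_1/Z_2)}^p\big).
\end{equation}
For $p=2$ the next lemma sharpens the bound $6E\abs{Z_1-Z_2}$ of \citet[Lemma 2.6]{falzo17}.

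\begin{lemma}\label{lem:biv}
Let $(\eta_1,\eta_2)$ be a standard max-stable vector generated by $(Z_1,Z_2)$. Then
\[
E(\abs{\eta_1-\eta_2}^p)\le\Gamma(p+1)\,\Theta_p(Z_1,Z_2).
\]
\end{lemma}

\begin{proof}
Use \eqref{eq:rep} and let $x>0$. If $\abs{\eta_2}>\abs{\eta_1}+x$, then there is an $n$ such that $U_m/Z_2^{(m)}>U_n/Z_1^{(n)}+x$ for all $m$, including $m=n$. The Mecke formula and the substitution $y=U_n/Z_1^{(n)}$ give
\begin{align*}
P(\abs{\eta_2}>\abs{\eta_1}+x)&\le E\left(Z_1\int_0^\infty1_{\{yZ_1>(y+x)Z_2\}}\,e^{-y-x}\,dy\right)\\
&=E\left(Z_1\exp\left(-\frac{xZ_1}{Z_1-Z_2}\right)1_{\{Z_1>Z_2\}}\right).
\end{align*}
Integrate with respect to $px^{p-1}dx$, and add the same inequality with the indices exchanged.
\end{proof}

The construction of a good model can now be reduced to an approximation of the generator.

\begin{lemma}\label{lem:transfer}
Let $\zeta_1,\dots,\zeta_d\ge0$ be random variables with $0<E(\zeta_i)<\infty$, defined jointly with $\bfZ$, and let $w_1,\dots,w_d\in\bar C^+(T)$. Put $\tilde Z_t:=\max_iw_i(t)\zeta_i$. Suppose that $\Theta_p(Z_t,\tilde Z_t)\le\delta^p$ for all $t\in T$, where $0\le\delta\le1/4$. Then
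\[
X_i:=-E(\zeta_i)\min_{n\in\N}\frac{U_n}{\zeta_i^{(n)}},\qquad g_i(t):=\frac{w_i(t)E(\zeta_i)}{E(\tilde Z_t)}
\]
define a model with $\Err_p\le4\Gamma(p+1)^{1/p}\delta$. Here $(\bfZ^{(n)},\zeta_1^{(n)},\dots,\zeta_d^{(n)})$, $n\in\N$, are independent copies of $(\bfZ,\zeta_1,\dots,\zeta_d)$, independent of the $U_n$.
\end{lemma}

\begin{proof}
The function $m(t):=E(\tilde Z_t)$ is continuous by dominated convergence. Put $M_t:=\max(Z_t,\tilde Z_t)$. Since $E(M_t)\ge1$, H\"older's inequality yields
\[
E|Z_t-\tilde Z_t|\le\delta E(M_t)\le\delta\big(1+E|Z_t-\tilde Z_t|\big).
\]
Thus $\abs{1-m(t)}\le4\delta/3\le1/3$. In particular the $g_i$ are continuous, and they are normalized by construction. The pair $(\eta_t,\hat\eta_t)$ is generated by $(Z_t,\hat Z_t)$, where $\hat Z_t:=\tilde Z_t/m(t)$. We have $\max(Z_t,\hat Z_t)\ge M_t/2$ and $|Z_t-\hat Z_t|\le|Z_t-\tilde Z_t|+2\delta\hat Z_t$. Consequently,
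\[
\Theta_p(Z_t,\hat Z_t)\le2^{p-1}\big(2^{p-1}\delta^p+(2\delta)^p\big)\le(4\delta)^p,
\]
and Lemma \ref{lem:biv} applies.
\end{proof}

\section{Max-stable fields with a smooth generator}

\subsection*{A model based on Gaussian kernels}

As in \citet{flemc00} and \citet{akgala08}, we push paraboloids upwards until they touch the graph of the function to be approximated. In our setting the curvature that is needed is random and unbounded. We therefore use several curvatures at once, with fewer paraboloids for the larger ones.

\begin{prop}\label{prop:parab}
Let $Z_t=\exp(W_t-v(t))$ with a continuous process $\bfW$, not necessarily Gaussian, and a continuous function $v$. Let $0<\gamma\le2$. Suppose that for each $t\in T$ and each $\eps=2^{-J}$, $J\in\N$, there are a random variable $\Lambda\ge1$ and a random vector $G$ such that $\abs G\le\Lambda\eps^{\gamma-2}$ and
\begin{equation}\label{eq:semiconv}
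W_s\ge W_t+\ip G{s-t}-\Lambda\eps^{\gamma-2}\big(\abs{s-t}^2+\eps^2\big),\qquad s\in T.
\end{equation}
If $E(Z_t\Lambda^{3p})$ is bounded uniformly in $t$ and $\eps$, then $e_p(d)\le Cd^{-\gamma/k}$.
\end{prop}

\begin{proof}
Fix $\eps=2^{-J}$. For $l=0,\dots,J$ put $\kappa_l:=2^l\eps^{\gamma-2}$. The factors are indexed by the pairs $i=(l,y)$ with $y\in2^l\eps\Z^k\cap[-1,2]^k$. There are at most $2\cdot4^k\eps^{-k}$ such pairs. Define
\[
q_i(s):=2\kappa_l\abs{s-y}^2,\qquad H_i:=\min_{s\in T}\big(W_s+q_i(s)\big),\qquad\tilde W_t:=\max_i\big(H_i-q_i(t)\big).
\]
We claim that
\begin{equation}\label{eq:parab}
0\le W_t-\tilde W_t\le8(k+1)\Lambda^3\eps^\gamma.
\end{equation}
The first inequality holds by the definition of $H_i$.

Suppose that $\Lambda\le1/\eps$, and let $l$ be minimal with $2^l\ge\Lambda$. The point $y^*:=t+G/(4\kappa_l)$ lies in $[-1,2]^k$, so there is an index $i=(l,y)$ with $\abs{y-y^*}\le\sqrt k\,2^{l-1}\eps$. By \eqref{eq:semiconv}, for all $s\in T$,
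\begin{align*}
W_s+q_i(s)-W_t-q_i(t)&\ge\kappa_l\big(\abs{s-t}^2+4\ip{y^*-y}{s-t}-\eps^2\big)\\
&\ge-\kappa_l\big(4\abs{y^*-y}^2+\eps^2\big)\ge-(k+1)8^l\eps^\gamma.
\end{align*}
As $2^l\le2\Lambda$, this gives \eqref{eq:parab}.

If $\Lambda>1/\eps$, take $i=(0,y)$ with $y$ nearest to $t$. Then $q_i(t)\le k\eps^\gamma/2$, and \eqref{eq:semiconv} implies
\[
W_t-H_i\le W_t-\min_sW_s\le3k\Lambda\eps^{\gamma-2}\le3k\Lambda^3\eps^\gamma.
\]
So \eqref{eq:parab} holds in this case as well.

Now put $\zeta_i:=\exp(H_i)$ and $w_i:=\exp(-q_i-v)$. Each $\zeta_i$ is positive and bounded by a multiple of $Z_0$. We have $\tilde Z_t=\exp(\tilde W_t-v(t))\le Z_t$, and $\Theta_p(Z_t,\tilde Z_t)\le C\eps^{\gamma p}$ by \eqref{eq:log} and \eqref{eq:parab}. Apply Lemma \ref{lem:transfer}, with the largest $J$ such that $2\cdot4^k\eps^{-k}\le d$.
\end{proof}

\subsection*{A lower bound for arbitrary factors and weights}

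We now show that $\gamma=2$ is the limit when $p\ge k/2$, under the following condition.
\begin{enumerate}
\item[(S)] The paths of $\bfZ$ are twice continuously differentiable on $\{t\in(0,1)^k:Z_t>0\}$. For all $t$ in a set of positive Lebesgue measure, the measure $P(Z_t>0,\ \nabla\log Z_t\in\cdot\,)$ on $\R^k$ has a nonzero absolutely continuous part.
\end{enumerate}
Some condition on the gradient is needed, since a max-linear model with independent factors and smooth weights has a smooth generator and approximates itself without error.

\begin{lemma}\label{lem:B}
Under \textup{(S)} there are a constant $L$, a measurable set $B\subset T\times\Omega$ with $(\lambda\otimes P)(B)>0$, and a measurable map $(t,\omega)\mapsto G_t(\omega)\in\R^k$ with the following properties.
\begin{enumerate}[(i)]
\item If $(t,\omega)\in B$, then $\abs{G_t}\le L$, $\max_s\vartheta_s\le L$ and
\[
\vartheta_s\le\vartheta_t+\ip{G_t}{s-t}+L\abs{s-t}^2,\qquad s\in T.
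\]
\item For almost every $t$, we have $P\big((t,\cdot)\in B,\ G_t\in A\big)\le L\lambda(A)$ for all Borel sets $A\subset\R^k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B_0$ be the set of all $(t,\omega)$ with $t\in(0,1)^k$ and $Z^{(1)}_t>U_1R$. Put $G_t:=\nabla\log Z^{(1)}_t$ on $B_0$, and $G_t:=0$ elsewhere. Let $\mu$ be the image of $\lambda\otimes P$, restricted to $B_0$, under $(t,\omega)\mapsto(t,G_t)$.

The variable $U_1R$ is independent of $\bfZ^{(1)}$, and $P(U_1R<z)>0$ for $z>0$. So $\mu$ has the same null sets as the measure $P(Z_t>0,\nabla\log Z_t\in dx)\,dt$. By (S) and Fubini's theorem, $\mu$ is not concentrated on a Lebesgue null set of $\R^{2k}$. Hence there is a Borel set $A_0$ with $\mu(A_0)>0$ on which $\mu$ has a density bounded by some $L_0$.

If $(t,\omega)\in B_0$, then the path $\vartheta$ is bounded on $T$. By \eqref{eq:dom} it is twice continuously differentiable near $t$, with gradient $G_t$ at $t$. Thus the inequalities in (i) hold for all sufficiently large $L$, depending on $(t,\omega)$.

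Let $B$ consist of those $(t,\omega)\in B_0$ that satisfy $(t,G_t)\in A_0$ and the inequalities in (i), where $L\ge L_0$ is fixed so large that $B$ has positive measure. The density bound gives (ii) for almost every $t$, simultaneously for all dyadic cubes $A$. It extends to open sets and then, by regularity, to Borel sets.
\end{proof}

Fix a model with $d$ factors and a grid $\cG_\tau$. We call a point $t\in\cG_\tau$ \emph{clean} for the outcome $\omega$ if
\[
\Delta_s-\Delta_t\le\abs{s-t}^2\qquad\text{for all }s\in\cG_\tau.
\]
The next lemma is the key step. However fine the grid is, each factor can on average account for only a bounded number of clean points in $B$. The change of variables in the proof is the one that \citet{minty62} introduced for monotone operators.

\begin{lemma}\label{lem:clean}
There is a constant $C_1$, depending only on $L$ and $k$, such that for every $n$ and almost every $\tau$
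\[
E\big(\#\{t\in\cG_\tau:\ t\text{ is clean and }(t,\omega)\in B\}\big)\le C_1d.
\]
\end{lemma}

\begin{proof}
For almost every $\tau$, Lemma \ref{lem:B} (ii) holds at all points of $\cG_\tau$. Fix such a $\tau$ and an index $i$. For $t\in\cG_\tau$ let $\Omega_t$ be the event that $t$ is clean, $(t,\omega)\in B$ and $I_t=i$. If $\omega\in\Omega_t$, then $a_i(t)$ is finite, and \eqref{eq:trop} gives for all $s\in\cG_\tau$
\[
a_i(s)-a_i(t)\le\hat\vartheta_s-\hat\vartheta_t\le\ip{G_t(\omega)}{s-t}+(L+1)\abs{s-t}^2.
\]
The left-hand side does not depend on $\omega$, so we can compare different outcomes. Let $\omega\in\Omega_t$ and $\omega'\in\Omega_s$. Adding the two corresponding inequalities, we get
\[
\ip{G_t(\omega)-G_s(\omega')}{t-s}\le(2L+2)\abs{t-s}^2.
\]
In terms of $\Psi_t:=(2L+3)t-G_t$, this reads $\ip{\Psi_t(\omega)-\Psi_s(\omega')}{t-s}\ge\abs{t-s}^2$. Therefore
\[
\abs{\Psi_t(\omega)-\Psi_s(\omega')}\ge\abs{t-s}.
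\]
Let $A_t$ be the closure of $\Psi_t(\Omega_t)$. We have shown that the sets $A_t$, $t\in\cG_\tau$, are pairwise disjoint. They all lie in the ball of radius $(2L+3)\sqrt k+L$ around the origin. By Lemma \ref{lem:B} (ii),
\[
\sum_{t\in\cG_\tau}P(\Omega_t)\le L\sum_{t\in\cG_\tau}\lambda(A_t)\le C_1.
\]
Summation over $i$ completes the proof.
\end{proof}

An accurate model has many clean points. Comparing this with Lemma \ref{lem:clean} gives the first main result.

\begin{theorem}\label{thm:smooth}
Let $\bfeta$ be an SMSP with generator $\bfZ$, and let $1\le p<\infty$.
\begin{enumerate}[(i)]
\item If \textup{(S)} holds, then every generalized max-linear model with $d$ factors satisfies
\[
\int_TE\left(\abs{\eta_t-\hat\eta_t}^p\right)dt\ge c\,d^{-\max(2p/k,1)}.
\]
\item Suppose that $\bfZ$ is positive and twice continuously differentiable on $T$, and that $\sup_tE(Z_t\Lambda^{3p})<\infty$, where
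\[
\Lambda:=1+\max_s\abs{\nabla\log Z_s}+\max_s\abs{\nabla^2\log Z_s}.
\]
Then $e_p(d)\le Cd^{-2/k}$.
\end{enumerate}
Under both sets of assumptions, $e_p(d)\asymp d^{-2/k}$ if $p\ge k/2$. For $p=2$ and $k\le4$ this says that the optimal IMSE is of order $d^{-4/k}$.
\end{theorem}

\begin{proof}
Part (ii) is Proposition \ref{prop:parab} with $W=\log Z$, $v=0$, $\gamma=2$ and $G=\nabla W_t$.

To prove (i), put $r_s:=(2\abs{\Delta_s})^{1/2}$. If $t\in\cG_\tau$ is not clean, then $\abs{\Delta_s}+\abs{\Delta_t}>\abs{s-t}^2$ for some grid point $s\ne t$. Hence $\max(r_s,r_t)>\abs{s-t}\ge\eps$. So $t$ lies in a ball with center $s'\in\cG_\tau$ and radius $r_{s'}>\eps$, where $s'=s$ or $s'=t$. The number of grid points in such a ball is at most
\[
\min\big((3r_{s'}/\eps)^k,N\big)\le5^kN\min(\abs{\Delta_{s'}},1)^{k/2}.
\]
Put $\bar\Delta_s:=\min(\abs{\Delta_s},1)1_{\{\max\vartheta\le L\}}$, and recall that $\max\vartheta\le L$ on $B$. Together with Lemma \ref{lem:clean} we obtain, for almost every $\tau$,
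\[
\sum_{t\in\cG_\tau}P\big((t,\cdot)\in B\big)\le C_1d+5^kN\sum_{s\in\cG_\tau}E\big(\bar\Delta_s^{k/2}\big).
\]
With $\beta:=(\lambda\otimes P)(B)>0$, averaging over $\tau$ yields
\[
\beta N\le C_1d+5^kN^2\int_TE\big(\bar\Delta_t^{k/2}\big)\,dt.
\]
Let $N$ be the smallest $k$-th power with $\beta N\ge2C_1d$. Then $N\le Cd$, and
\[
\int_TE\big(\bar\Delta_t^{k/2}\big)\,dt\ge\frac{\beta}{2\cdot5^kN}\ge\frac cd.
\]
By \eqref{eq:scale} we have $\abs{\eta_t-\hat\eta_t}\ge e^{-L}\bar\Delta_t/2$. The assertion follows from Jensen's inequality if $p\ge k/2$, and from $\bar\Delta_t\le1$ if $p<k/2$.
\end{proof}

\begin{rem}\upshape
The proof of (i) uses neither the max-stability of the factors nor the continuity or normalization of the weights. It applies to arbitrary negative random variables $X_i$, which may depend on the entire path of $\bfeta$, and to arbitrary measurable weights $g_i\ge0$ without a common zero.
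\end{rem}

\begin{exam}\upshape
Condition (S) holds for the usual smooth max-stable models.

For the Smith field, $\nabla\log Z_t$ is a nondegenerate normal vector.

The extremal Gaussian and extremal-$t$ fields have $Z_t=c\max(V_t,0)^\alpha$ with a stationary centered Gaussian field $V$. Suppose that $V$ is twice continuously differentiable and that $\nabla V_t$ is nondegenerate. As $\nabla V_t$ is independent of $V_t$, the vector $\nabla\log Z_t=\alpha\nabla V_t/V_t$ has a density on $\{V_t>0\}$.

A continuous moving maxima field with kernel $\psi$ has $Z_t=\psi(t-\xi)/q(\xi)$, where $\xi$ has a positive density $q$. If $\psi$ is twice continuously differentiable and $\nabla^2\log\psi$ is invertible at one point, then (S) follows from the inverse function theorem.
\end{exam}

\section{Brown--Resnick fields}

In this section $\bfeta$ is a Brown--Resnick field of smoothness $\nu\in(0,\infty]$, and $1\le p<\infty$. By Fernique's theorem, $\max_tZ_t$ has moments of all orders.

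\subsection*{Upper bounds}

We treat arbitrary, observed and independent factors in turn.

\begin{prop}\label{prop:upgen}
If $\nu\ne2$, then $e_p(d)\le Cd^{-\min(\nu,2)/k}$. If $\nu>2$, then \textup{(S)} holds.
\end{prop}

\begin{proof}
We check the assumptions of Proposition \ref{prop:parab} with $\gamma=\min(\nu,2)$. For the Smith field take $G=\xi$ and $\Lambda=1+\abs\xi$.

For $\nu<\infty$ we realize $\bfW$ as $W_t=\sum_{j\ge0}(V^j_t-V^j_0)$ with independent smooth Gaussian fields $V^j$. The field $V^0$ has stationary increments, $V^0_0=0$, and spectral density $\varphi(x)1_{\{\abs x\le1\}}$. For $j\ge1$, the field $V^j$ is stationary with spectral density $\varphi(x)1_{\{2^{j-1}<\abs x\le2^j\}}$. By \eqref{eq:spec}, the derivatives of $V^j$ of order $m$ have variance at most $C_m2^{2j(m-\nu)}$ on $T$. Put
\[
F_j(s):=\max_{m=0,1,2}2^{j(\nu-m)}\abs{\nabla^mV^j_s}.
\]
Let $Q\subset T$ be a dyadic cube of side $2^{-j}$. Sobolev's embedding theorem, applied after rescaling $Q$ to a unit cube, gives $\norm{\max_QF_j}_q\le C_q$ for every $q<\infty$, uniformly in $j$ and $Q$.

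Fix $t\in T$ and $0<\alpha<\min(\nu,1)$. If $\nu>2$, we also require $\alpha<\nu-2$. Define
\[
M_j:=\max_{s\in T}\frac{F_j(s)}{(1+2^j\abs{s-t})^\alpha}.
\]
For $q>k/\alpha$, summation over the dyadic cubes yields
\[
E(M_j^q)\le C\sum_Q\big(1+2^j\operatorname{dist}(t,Q)\big)^{-\alpha q}\le C,
\]
uniformly in $j$ and $t$. In particular, the series for $\bfW$ converges uniformly on $T$ almost surely. If $\nu>2$, it converges in $C^2(T)$. In that case $\sigma^2\in C^2$, and $\nabla W_t$ has the positive definite covariance matrix $\int xx^\top\varphi(x)\,dx$. This proves (S).

Now let $\eps=2^{-J}$ and $s\in T$. For $j\le J$ we have
\[
\abs{V^j_s-V^j_t-\ip{\nabla V^j_t}{s-t}}\le4M_j2^{j(2-\nu)}\abs{s-t}^2.
\]
This follows from Taylor's formula if $2^j\abs{s-t}\le1$, and by bounding the three terms separately otherwise. For $j>J$ we have
\begin{align*}
\abs{V^j_s-V^j_t}&\le2M_j2^{-j\nu}(1+2^j\abs{s-t})^\alpha\\
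&\le4M_j2^{-(j-J)(\nu-\alpha)}\eps^{\gamma-2}\big(\abs{s-t}^2+\eps^2\big).
\end{align*}
Thus \eqref{eq:semiconv} and $\abs G\le\Lambda\eps^{\gamma-2}$ hold with $G:=\sum_{j\le J}\nabla V^j_t$ and
\[
\Lambda:=1+4\eps^{2-\gamma}\sum_{j\le J}2^{j(2-\nu)}M_j+4\sum_{j>J}2^{-(j-J)(\nu-\alpha)}M_j.
\]
Since $\nu\ne2$, we have $\sum_{j\le J}2^{j(2-\nu)}\le C\eps^{\gamma-2}$. So each moment of $\Lambda$ is bounded uniformly in $t$ and $\eps$. By the Cauchy--Schwarz inequality the same is true of $E(Z_t\Lambda^{3p})$.
\end{proof}

\begin{prop}\label{prop:upobs}
If $\nu\ne1$, then the kernel model of Example \ref{ex:kernel} satisfies $\Err_p\le Cd^{-\min(\nu,1)/k}$, uniformly in $0<h\le\eps$.
\end{prop}

\begin{proof}
Put $\gamma:=\min(\nu,1)$. We have $\sigma(s-t)\le C\abs{s-t}^\gamma$ for $s,t\in T$, by \eqref{eq:spec} or, for the Smith field, directly. Also $\abs{\sigma(s)-\sigma(t)}\le\sigma(s-t)$. So $x_i:=\log(Z_{s_i}/Z_t)$ satisfies $\norm{x_i}_q\le C_q\abs{t-s_i}^\gamma$ for all $q<\infty$. Put
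\[
y_i:=\big(\abs{t-s_i}-\min_j\abs{t-s_j}\big)/h.
\]
The kernel model is the model of Lemma \ref{lem:transfer} with $\zeta_i=Z_{s_i}$ and $w_i(t)=e^{-y_i}$. All $y_i$ are nonnegative and one of them is zero. Therefore
\[
\big|\log(\tilde Z_t/Z_t)\big|=\big|\max_i(x_i-y_i)\big|\le\max_{i:\,\abs{x_i}\ge y_i}\abs{x_i}\le\sum_i\abs{x_i}\left(\frac{1+\abs{x_i}}{1+y_i}\right)^{k+2}.
\]
Since $h\le\eps$, we have $\abs{t-s_i}/\eps\le y_i+\sqrt k$. Hence the $L^{2p}$-norm of the last sum is at most
\[
C\eps^\gamma\sum_i\big(1+\abs{t-s_i}/\eps\big)^{-k-1}\le C\eps^\gamma.
\]
As $\tilde Z_t\le\max_sZ_s$, inequality \eqref{eq:log} and the Cauchy--Schwarz inequality give $\Theta_p(Z_t,\tilde Z_t)\le C\eps^{\gamma p}$. Lemma \ref{lem:transfer} completes the proof.
\end{proof}

Independent factors arise from a quantization of $\bfW$. The following rate is the known one for the quantization of Gaussian fields, cf.\ \citet{defemasch03}.

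\begin{prop}\label{prop:upind}
If $\nu<\infty$, then $\eind(d)\le C(\log d)^{-\nu/k}$ for $d\ge2$.
\end{prop}

\begin{proof}
The unit ball of the reproducing kernel Hilbert space of $\bfW$ consists of functions
\[
t\mapsto\int\big(e^{\mathrm i\ip tx}-1\big)\psi(x)\varphi(x)\,dx\qquad\text{with }\int\abs{\psi(x)}^2\varphi(x)\,dx\le1.
\]
Splitting the integral at $\abs x=1$ and using \eqref{eq:spec}, we see that this ball is bounded in the Sobolev space $H^{\nu+k/2}$ on $T$. We apply three known results, all for the sup-norm on $T$ and small $\delta>0$.

First, a bounded set in this Sobolev space has metric entropy $O(\delta^{-a})$ with $a=2k/(2\nu+k)$ \citep{birsol67}. Second, an entropy bound with $a<2$ for the unit ball above implies
\[
-\log P\big(\max_t\abs{W_t}<\delta\big)=O\big(\delta^{-2a/(2-a)}\big)=O\big(\delta^{-k/\nu}\big)
\]
\citep[Theorem 1.2]{lilinde99}. Third, this small ball estimate implies that there are at most $\exp(C\delta^{-k/\nu})$ balls of radius $3\delta$ in $C(T)$ whose union contains $\bfW$ with probability at least $1-\exp(-\delta^{-k/\nu})$ \citep[Theorem 2.1]{vaza08}.

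Let $u_i$ be the centers of these balls, and let $A_i$ be the event that the $i$-th ball is the first to contain $\bfW$. Discard the indices with $P(A_i)=0$. Put $\zeta_i:=1_{A_i}$ and $w_i:=\exp(u_i-3\delta-\sigma^2/2)$. Then $e^{-6\delta}Z_t\le\tilde Z_t\le Z_t$ on $\bigcup_iA_i$, and $\tilde Z_t=0$ elsewhere. Hence
\[
\Theta_p(Z_t,\tilde Z_t)\le(6\delta)^p+\norm{Z_t}_2\exp\big(-\delta^{-k/\nu}/2\big)\le C\delta^p.
\]
The events $A_i$ are disjoint, so the factors in Lemma \ref{lem:transfer} depend on disjoint parts of a Poisson process and are independent. It remains to take for $\delta$ a sufficiently large multiple of $(\log d)^{-\nu/k}$.
\end{proof}

\subsection*{Lower bounds}

Fix a constant $L$ such that the event
\[
\Omega_1:=\Big\{\min_tZ_t^{(1)}>U_1R,\ \max_t\vartheta_t\le L\Big\}
\]
has probability $\pi_0>0$. Fix $N_0\ge4$ with $2^{-N_0}\le\pi_0/2$. The first step is to show that the field stays away from any small family of low-dimensional subspaces.

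\begin{lemma}\label{lem:gauss}
Let $\nu<\infty$. There is $c_0\in(0,1]$ with the following property. Let $\cG$ be a grid as in \eqref{eq:grid}, with spacing $\eps$ and $N\ge N_0$ points. Let $\cU\subset\R^{\cG}$ be a deterministic union of at most $4^N$ affine subspaces, each of dimension at most $N/4$ and invariant under the addition of constant vectors. Then every random vector $u$ with values in $\cU$ satisfies
\[
\frac1N\sum_{t\in\cG}P\big(\Omega_1\cap\{\abs{\vartheta_t-u_t}>c_0\eps^\nu\}\big)\ge\frac{\pi_0}4.
\]
\end{lemma}

\begin{proof}
Put $Y:=(\log Z^{(1)}_t)_{t\in\cG}$. The functions $e^{\mathrm i\ip tx}$, $t\in\cG$, are orthogonal on $[0,2\pi/\eps]^k$, and $\varphi\ge c\eps^{2\nu+k}$ on this cube. So every $z\in\R^{\cG}$ with $\sum_tz_t=0$ satisfies
\begin{equation}\label{eq:var}
\Var\ip zY=\int\Big|\sum_tz_te^{\mathrm i\ip tx}\Big|^2\varphi(x)\,dx\ge\rho^2\abs z^2,\qquad\rho:=c_1\eps^\nu,
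\end{equation}
with a constant $c_1\in(0,1]$.

Fix one of the affine subspaces, say $u^0+\mathcal L$ with $\mathcal L$ linear, and a set $S\subset\cG$ with at least $N/2$ points. Let $F$ be the space of vectors that vanish outside $S$ and are orthogonal to $\mathcal L$. Let $\Pi$ be the orthogonal projection onto $F$. We have $m:=\dim F\ge N/4$. Since $\mathcal L$ contains the constants, \eqref{eq:var} holds for all $z\in F$. Thus the density of the Gaussian vector $\Pi(Y-u^0)$ on $F$ is at most $(2\pi\rho^2)^{-m/2}$.

Let $0<\theta<1$. If some element of $u^0+\mathcal L$ is within $\theta\rho$ of $Y$ at all points of $S$, then $|\Pi(Y-u^0)|^2\le\theta^2\rho^2N$. By Markov's inequality this has probability at most
\[
e^{N/2}E\left(\exp\left(-\frac{|\Pi(Y-u^0)|^2}{2\theta^2\rho^2}\right)\right)\le e^{N/2}\theta^m\le e^{N/2}\theta^{N/4}.
\]
There are at most $8^N$ choices of the subspace and of $S$. Choose $\theta$ with $8e^{1/2}\theta^{1/4}\le1/2$ and put $c_0:=\theta c_1$. Then, outside an event of probability at most $2^{-N}\le\pi_0/2$, every element of $\cU$ differs from $Y$ by more than $c_0\eps^\nu$ at more than $N/2$ points.

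On $\Omega_1$ we have $\vartheta_t-u_t=Y_t-(u_t+\log U_1)$ by \eqref{eq:dom}, and $u+\log U_1\in\cU$. The assertion follows.
\end{proof}

To apply the lemma we count the linear pieces of \eqref{eq:trop}. This count is known in tropical convexity \citep{destu04,dojosa12}, and we include the short argument.

\begin{prop}\label{prop:lowgen}
If $\nu<\infty$, then $e_p(d)\ge c\,d^{-\nu/k}$.
\end{prop}

\begin{proof}
Fix a model and a grid $\cG=\cG_\tau$, where $N$ is the smallest $k$-th power with $N\ge\max(N_0,4d)$. Each vector $b\in\R^d$ in \eqref{eq:trop} determines a pattern $I=(I_t)_{t\in\cG}$ of smallest maximizers.

We claim that a pattern is determined by the numbers $\#\{t:I_t=i\}$, $i=1,\dots,d$. Suppose that $b$ and $b'$ give patterns $I$ and $I'$ with the same numbers. Then
\[
\sum_t\Big(\big(a_{I_t}(t)+b_{I_t}\big)-\big(a_{I'_t}(t)+b_{I'_t}\big)\Big)=\sum_t\big(a_{I_t}(t)-a_{I'_t}(t)\big).
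\]
Each term on the left is nonnegative. Exchanging the roles of $b$ and $b'$ shows that the right-hand side is nonpositive. So all terms on the left vanish, which means that $I'_t$ is also a maximizer for $b$. Hence $I_t\le I'_t$, and $I=I'$ by symmetry.

There are therefore at most $\binom{N+d-1}{d-1}\le4^N$ patterns. For a fixed pattern $I$, the vectors $(a_{I_t}(t)+b_{I_t})_{t\in\cG}$, $b\in\R^d$, form an affine subspace of dimension at most $d\le N/4$ that is invariant under the addition of constants. So Lemma \ref{lem:gauss} applies to $u=(\hat\vartheta_t)_{t\in\cG}$. Averaging over $\tau$ gives
\[
\int_TP\big(\Omega_1\cap\{\abs{\Delta_t}>c_0\eps^\nu\}\big)\,dt\ge\pi_0/4.
\]
Since $\eps\ge cd^{-1/k}$, the assertion follows from \eqref{eq:scale}.
\end{proof}

Observed factors saturate earlier, because a weighted maximum is a convex function of $\vartheta$. The heights $H_i$ in Proposition \ref{prop:parab}, in contrast, are concave functions of $\bfW$.

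\begin{prop}\label{prop:lowobs}
For every $\nu\in(0,\infty]$ we have $\eobs(d)\ge c\,d^{-1/k}$.
\end{prop}

\begin{proof}
We first show that, on $T$, the field $\bfW$ has the distribution of
\begin{equation}\label{eq:split}
\big(W'_t+\rho\ip{\xi}{t}\big)_{t\in T},
\end{equation}
where $\rho>0$, $\xi$ is standard normal in $\R^k$, and $\bfW'$ is a continuous Gaussian field independent of $\xi$. This is clear for the Smith field.

Let $\nu<\infty$. Each coordinate function agrees on $T$ with a Schwartz function. Hence $t=\int(e^{\mathrm i\ip tx}-1)\chi(x)\,dx$ for $t\in T$, with a vector $\chi$ of Schwartz functions. For finitely many points $t\in T$ and real coefficients $z_t$, the Cauchy--Schwarz inequality gives
\[
\Big|\sum_tz_t\,t\Big|^2\le\Var\Big(\sum_tz_tW_t\Big)\int\frac{\abs{\chi(x)}^2}{\varphi(x)}\,dx.
\]
The integral is finite by \eqref{eq:spec}; denote it by $\rho^{-2}$. Then $\Cov(W_s,W_t)-\rho^2\ip st$ is a covariance function on $T$. The corresponding Gaussian field $\bfW'$ satisfies $\Var(W'_s-W'_t)\le\sigma^2(s-t)$, so it has a continuous version by Kolmogorov's criterion. This proves \eqref{eq:split}.

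Observed factors are functions of $\bfeta$. We may therefore assume that the Gaussian field in $\bfZ^{(1)}$ has the form \eqref{eq:split}. Condition on all random elements in \eqref{eq:rep} other than $\xi$, and regard $\vartheta_t$, $b_i$ and $\Delta_t$ as functions of the value $x$ of $\xi$. By \eqref{eq:dom} there are a constant $L'$ and an event $\Omega_2$ of positive probability, depending neither on $\xi$ nor on the model, on which
\[
\vartheta_t(x)=\vartheta_t(0)+\rho\ip xt\le L',\qquad t\in T,\ \abs x\le1.
\]
On $\Omega_2$ the function
\[
b_i(x)=\sup_{s\in T}\big(\log f_i(s)+\vartheta_s(0)+\rho\ip xs\big)
\]
is finite and convex on the unit ball. Let $\rho s_i$, with $s_i\in\R^k$, be one of its subgradients at $0$. For a suitable $c>0$, the set of $t\in T$ with $\min_i\abs{t-s_i}\ge cd^{-1/k}$ has measure at least $1/2$.

Fix such a $t$ and put $\delta:=\rho cd^{-1/k}$. The function $\Delta_t(x)$ is convex on the unit ball. If $i$ attains the maximum in \eqref{eq:trop} for $x=0$, then $y:=\rho(s_i-t)$ is a subgradient of $\Delta_t$ at $0$, and $\abs y\ge\delta$. Put
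\[
A:=\{x:\abs x\le1,\ \abs{\Delta_t(x)}\ge\delta/12\}.
\]
If $\Delta_t(0)\ge-\delta/4$, then $A$ contains the cap $\{\abs x\le1:\ip xy\ge\abs y/2\}$. Otherwise convexity gives
\[
\Delta_t(x)-2\Delta_t(x/2)\ge-\Delta_t(0)>\delta/4,\qquad\abs x\le1,
\]
so that $A\cup2A$ covers the unit ball. In both cases the standard normal measure of $A$ is bounded below by a positive constant that depends only on $k$. Fubini's theorem and \eqref{eq:scale} now give $\Err_p\ge cd^{-1/k}$.
\end{proof}

With independent factors the maximizing index rarely changes between nearby points. This is the content of the next inequality, which is known from randomized rounding, cf.\ \citet{kletar02}.

\begin{lemma}\label{lem:label}
If the factors are independent, then $P(I_t\ne I_s)\le E\abs{\hat\eta_t-\hat\eta_s}$ for all $s,t\in T$.
\end{lemma}

\begin{proof}
Let $\overline g_i$ and $\underline g_i$ be the larger and the smaller of $g_i(s)$ and $g_i(t)$. Put $\theta:=\sum_i\overline g_i$. The weights sum to one at each point, so $\sum_i\underline g_i=2-\theta$. The event
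\[
\abs{X_i}/\underline g_i<\min_{j\ne i}\abs{X_j}/\overline g_j
\]
implies $I_s=I_t=i$. It has probability at least $\underline g_i/\theta$, because the $\abs{X_j}$ are independent standard exponential variables. Thus $P(I_t\ne I_s)\le2-2/\theta$. On the other hand, $\min(\abs{\hat\eta_s},\abs{\hat\eta_t})$ is exponential with mean $1/\theta$, and so $E\abs{\hat\eta_t-\hat\eta_s}=2-2/\theta$.
\end{proof}

\begin{prop}\label{prop:lowind}
If $\nu<\infty$, then $\eind(d)\ge c(\log d)^{-\nu/k}$ for $d\ge2$.
\end{prop}

\begin{proof}
By Lemma \ref{lem:biv} we can fix $r\in(0,1]$ such that $E\abs{\eta_t-\eta_s}\le\pi_0/16$ for all $s,t\in Q:=[0,r]^k$. Consider a model with $d$ independent factors. We may assume that $\Err_p\le\pi_0r^k/32$, since otherwise there is nothing to prove. Then the mean of $E\abs{\hat\eta_t-\hat\eta_s}$ over $Q\times Q$ is at most $\pi_0/16+2r^{-k}\Err_1\le\pi_0/8$. By Lemma \ref{lem:label} there is $s\in Q$ with
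\begin{equation}\label{eq:switch}
r^{-k}\int_QP(I_t\ne I_s)\,dt\le\pi_0/8.
\end{equation}

Put $a_i'(t):=a_i(t)$ if this number is finite, and $a_i'(t):=0$ otherwise. Define $u_t:=a'_{I_s}(t)+b_{I_s}$. Then $u_t=\hat\vartheta_t$ whenever $I_t=I_s$.

Take the grids \eqref{eq:grid} in $Q$, where $N$ is the smallest $k$-th power with $N\ge\max(N_0,\log d)$. On each grid, $u$ takes its values in a union of $d\le4^N$ lines parallel to the constant vector. We apply Lemma \ref{lem:gauss}, average over $\tau$ and subtract \eqref{eq:switch}. This gives
\[
r^{-k}\int_QP\big(\Omega_1\cap\{\abs{\Delta_t}>c_0\eps^\nu\}\big)\,dt\ge\pi_0/8.
\]
Since $\eps=rN^{-1/k}\ge c(\log d)^{-1/k}$, the assertion follows from \eqref{eq:scale}.
\end{proof}

\subsection*{The optimal rates}

The preceding bounds combine into the second main result.

\begin{theorem}\label{thm:BR}
Let $\bfeta$ be a Brown--Resnick field on $[0,1]^k$ of smoothness $\nu\in(0,\infty]$. Let $1\le p<\infty$ and $d\ge2$.
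\begin{enumerate}[(i)]
\item If $\nu<\infty$, then $\eind(d)\asymp(\log d)^{-\nu/k}$.
\item If $\nu\ne1$, then $\eobs(d)\asymp d^{-\min(\nu,1)/k}$. This order is attained by the kernel model of Example \ref{ex:kernel} with any bandwidth $0<h\le\eps$.
\item If $\nu<2$, or if $\nu>2$ and $p\ge k/2$, then $e_p(d)\asymp d^{-\min(\nu,2)/k}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Propositions \ref{prop:upind} and \ref{prop:lowind}. Part (ii) follows from Propositions \ref{prop:upobs}, \ref{prop:lowgen} and \ref{prop:lowobs}, as $\eobs(d)\ge e_p(d)$. The upper bound in (iii) is Proposition \ref{prop:upgen}. The lower bound is Proposition \ref{prop:lowgen} if $\nu<2$. If $\nu>2$, then (S) holds and Theorem \ref{thm:smooth} (i) applies.
\end{proof}

\begin{rem}\upshape
Two questions remain open. The first concerns $\nu=1$ in (ii) and $\nu=2$ in (iii). Proposition \ref{prop:lowgen} still gives the lower bound $cd^{-\nu/k}$. Our upper bounds use only the second inequality in \eqref{eq:spec}, so they hold with every smaller value of $\nu$. The error is thus $d^{-\nu/k+o(1)}$, but we have not determined a possible logarithmic factor.

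The second question is whether the restriction $p\ge k/2$ can be removed. It enters where we count the grid points that a single large error prevents from being clean. For $\nu>2$ and $k\ge5$ we only know that the optimal IMSE with arbitrary factors lies between $cd^{-\min(2\nu/k,1)}$ and $Cd^{-4/k}$.
\end{rem}

\end{document}
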